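# THE EVALUATION COMPLEXITY OF PSEUDO-LINEAR PROGRAMMING AT HIGH ACCURACY

Claude

*Autonomous unpublished manuscript*

## Abstract

A function is pseudo-linear if it is both pseudo-convex and pseudo-concave. We determine the worst-case number of evaluations of such a function and its gradient needed to minimize it within $\varepsilon$ on a known polytope in $n$ dimensions, when its Lipschitz constant relative to the polytope is at most one. If $n$ and $\ln(1/\varepsilon)/\ln n$ tend to infinity, this number is asymptotic to $n\ln(1/\varepsilon)/\ln n$, for deterministic and randomized methods alike. On the same class, the Frank-Wolfe algorithm with exact line search converges linearly at a rate depending only on $n$. For large $n$ and $\varepsilon\le n^{-2}$, its worst case exceeds the optimum by a factor of exact order $\ln n$.

## The Problem

Let $\Gamma$ be a compact convex set in the Euclidean space $E^n$. A polytope will mean the convex hull of finitely many points. Given $0<\varepsilon<1$, we seek a point $x$ such that

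$$(1)\qquad x\in\Gamma,\qquad \theta(x)\le\theta^*+\varepsilon,\qquad \theta^*=\min_{y\in\Gamma}\theta(y),$$

under the assumptions

**(A)**

1. $\theta$ is continuously differentiable near $\Gamma$ and *pseudo-linear* on $\Gamma$. That is, for $x,y\in\Gamma$, the inequality $\nabla\theta(x)(y-x)\ge0$ implies $\theta(y)\ge\theta(x)$, and $\nabla\theta(x)(y-x)\le0$ implies $\theta(y)\le\theta(x)$.
2. $|\nabla\theta(x)(y-z)|\le1$ for all $x,y,z\in\Gamma$. (This fixes the unit in which $\varepsilon$ is measured.)

Mangasarian [11] observed that the Frank-Wolfe algorithm [7] converges for pseudo-convex objectives. He noted that linear fractional functions are both pseudo-convex and pseudo-concave, and suggested that special methods would probably solve them more efficiently. We ask how much any method can gain from these two properties alone. They are shared by many functions that are not ratios of linear functions, such as the smooth implicit utilities of [6].

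A *method* knows $\Gamma$ and $\varepsilon$, evaluates $\theta$ and $\nabla\theta$ at successively chosen points of $\Gamma$, and then names a point of $\Gamma$. All other computation, including the solution of linear programs, is free. Let $N_{\rm det}(n,\varepsilon)$ be the least $N$ such that, for every polytope in $E^n$, some deterministic method solves (1) with at most $N$ evaluations for every $\theta$ satisfying (A). Define $N_{\rm ran}(n,\varepsilon)$ likewise for randomized methods that succeed with probability at least $1/2$ for every such $\theta$.

Our main result is that for each $0<\gamma<1$ there is an $n_0$ such that, for all $n\ge n_0$ and $0<\varepsilon<1$,

$$(2)\qquad (1-\gamma)\,n\left\lfloor(1-\gamma)\frac{\ln(1/\varepsilon)}{\ln n}\right\rfloor\le N_{\rm ran}(n,\varepsilon)\le N_{\rm det}(n,\varepsilon)\le(1+\gamma)\,n\,\frac{\ln(6/\varepsilon)}{\ln n}.$$

The two sides have the same order when $\varepsilon\le n^{-2}$ (take $\gamma=1/4$). They determine the leading constant when $n$ and $\ln(1/\varepsilon)/\ln n$ tend to infinity. We also show that, for $n\ge2$, the worst-case error at the $k$-th Frank-Wolfe point with exact line search lies between

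$$\frac{2^{-k/(n-1)}}{2+k/(n-1)}\qquad\text{and}\qquad16(n+1)\,2^{-k/(2n)}.$$

Pseudo-linear functions were studied in [4, 8, 16], and their minimization by successive linear programs in [2, 18]. For linear fractional functions this procedure is the Newton-Dinkelbach method, for which iteration bounds are known [5, 15]. For the whole class (A), the best earlier bound known to us is $O(n\ln(1/\varepsilon))$, given by the center of gravity method [9, 13]. That order is optimal for convex functions [12], but the functions used to prove this are not pseudo-linear. By (2), pseudo-linearity saves a factor of order $\ln n$ and no more.

## Pseudo-Linearity and Ordered Affine Functions

We recall [4, 8] that under (A1), for $x,y\in\Gamma$,

$$(3)\qquad \operatorname{sign}\nabla\theta(x)(y-x)=\operatorname{sign}(\theta(y)-\theta(x)).$$

If $\theta(y)\ne\theta(x)$, this is the contrapositive of (A1). If $\theta(y)=\theta(x)$, then $\theta$ is constant on $[x,y]$, because it is quasi-convex and quasi-concave [10].

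**Lemma 1.** Let (A) hold. Let $x^1,x^2,\dots$ be a finite or infinite sequence of nonoptimal points of $\Gamma$ with strictly decreasing values of $\theta$. There are positive multiples $s_k(x)$ of the affine functions $\nabla\theta(x^k)(x^k-x)$ such that $s_1\ge s_2\ge\cdots$ on $\Gamma$. If

$$d_k=\max_\Gamma s_k,\qquad R_k=-\min_\Gamma s_k,\qquad\delta_k=\frac{d_k}{d_k+R_k},$$

then $d_k$ is positive and nonincreasing, $R_k$ is nonnegative and nondecreasing, and

$$(4)\qquad\theta(x^k)-\theta^*\le\delta_k.$$

*Proof:* Put $\ell_k(x)=\nabla\theta(x^k)(x^k-x)$. By (3), the compact convex set $\{(\ell_k(x),\ell_{k+1}(x))\mid x\in\Gamma\}$ misses the quadrant $\{(a,b)\mid a\le0,\ b\ge0\}$. Strict separation gives $\lambda,\mu\ge0$ with $\lambda\ell_k>\mu\ell_{k+1}$ on $\Gamma$. Evaluation at $x^k$ and $x^{k+1}$ shows that $\mu>0$ and $\lambda>0$. The multiples can therefore be chosen successively. The assertions on $d_k$ and $R_k$ follow, since $s_k(x^k)=0$ and $s_k(\bar x)>0$ at a minimizer $\bar x$ of $\theta$.

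Now take $z\in\Gamma$ with $s_k(z)=-R_k$, and put

$$y=\bar x+\lambda(z-\bar x),\qquad\lambda=\frac{s_k(\bar x)}{s_k(\bar x)+R_k}\le\delta_k.$$

Then $s_k(y)=0$, so $\theta(y)=\theta(x^k)$ by (3). By (A2), $\theta(y)-\theta(\bar x)\le\lambda$. Q.E.D.

The converse uses an implicit definition of the kind found in [6, 16]. The *variation* of a function is its maximum minus its minimum on $\Gamma$.

**Lemma 2.** Fix numbers $t_1>\dots>t_K$. To any affine functions $c_1\le\dots\le c_K$ on $\Gamma$, each of variation at most $G>0$, one can assign a function $\theta$, infinitely differentiable near $\Gamma$, such that $\theta/G$ satisfies (A) and, for $x\in\Gamma$:

(i) $\theta(x)-t_k$ has the sign of $c_k(x)-t_k$;

(ii) if $c_k(x)=t_k$, then $\nabla\theta(x)=\nabla c_k$;

(iii) if $c_k(x)\ge t_k$, then the value and all derivatives of $\theta$ at $x$ are independent of $c_{k+1},\dots,c_K$;

(iv) if $c_K(x)\le t_K$, then $\theta(x)=c_K(x)$.

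*Proof:* For $2\le k\le K$, fix an infinitely differentiable nonincreasing function $\chi_k(t)$ equal to $1$ for $t\le t_k$ and to $0$ for $t\ge t_{k-1}$. Put

$$c(t,x)=c_1(x)+\sum_{k=2}^K\chi_k(t)\,(c_k(x)-c_{k-1}(x)).$$

Each $c(t,\cdot)$ is a convex combination of the $c_k$, and $c(t_k,\cdot)=c_k$. We have $\partial_tc\le0$ for $x\in\Gamma$, and hence $\partial_tc\le1/2$ for all $t$ and all $x$ in a neighborhood of $\Gamma$. On that neighborhood the equation $t=c(t,x)$ has a unique root $\theta(x)$, and $\theta(x)-t$ has the sign of $c(t,x)-t$ for every $t$. By the implicit function theorem, $\theta$ is infinitely differentiable and

$$(5)\qquad\nabla\theta(x)=\frac{\nabla_xc(t,x)}{1-\partial_tc(t,x)},\qquad t=\theta(x).$$

For $x,y\in\Gamma$ and $t=\theta(x)$, it follows that $\nabla\theta(x)(y-x)$ is a positive multiple of $c(t,y)-t$. This gives (3), and so (A1). The denominator in (5) is at least $1$ on $\Gamma$, which gives (A2) for $\theta/G$.

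Statements (i) and (iv) are immediate. Statement (ii) holds because $\partial_tc(t_k,x)=0$. Statement (iii) holds because $\chi_{k+1},\dots,\chi_K$ vanish with all their derivatives on $t\ge t_k$. Q.E.D.

## The Lower Bound

We construct a tree of nested caps of a polytope in which caps with the same parent are disjoint. A *word* is a finite sequence of digits from $\{0,\dots,q-1\}$.

**Lemma 3.** Let $q\ge2$ and $r,m,T\ge1$ be integers, and put

$$K=mrT,\qquad Q=2rm(4q)^{2r+2}.$$

There are a polytope $\Gamma\subset E^{m(r+1)}$ and affine functions $c_\omega$, one for each word $\omega$ of length at most $K$, such that

**(B)**

1. Each $c_\omega$ has variation at most $1$.
2. $c_\omega\le c_{\omega'}$ on $\Gamma$ if $\omega$ is an initial segment of $\omega'$.
3. $c_\omega+c_{\omega'}\ge0$ on $\Gamma$ if $\omega$ and $\omega'$ have the same length and differ in exactly the last digit.
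4. $\min_\Gamma c_\omega=-8Q^{-T}$ if $\omega$ has length $K$.

*Proof:* The polytope will be a product of $m$ copies of a polytope $P\subset E^{r+1}$. Put

$$H=rT,\qquad B=4q,\qquad\sigma=\frac2{B^2},\qquad\eta=\frac{\sigma}{4rm},\qquad G=\frac{2^H\,rm\,\eta^{1-T}}8.$$

Both $\sigma$ and $\eta$ are less than $1/2$.

*The polytope $P$.* For a word $w$ of length $H$ and $0\le l\le H$, let

$$y_l=y_l(w)=\sum_{i=1}^lw_iB^{-i},\qquad y=y_H.$$

Then $0\le y-y_l\le B^{-l}/4$. Define

$$f_l(w)=y^2-(y-y_l)^2,$$

$$D_l(w,\alpha)=f_l(w)-2\alpha y+\alpha^2=(y-\alpha)^2-(y-y_l)^2.$$

If $\alpha$ is an integer multiple of $B^{-l}$ other than $y_l$, then $|y-\alpha|\ge\frac34B^{-l}$. Hence, for every integer multiple $\alpha$ of $B^{-l}$,

$$(6)\qquad D_l(w,\alpha)=0\ \text{ if }\alpha=y_l,\qquad D_l(w,\alpha)\ge\tfrac12B^{-2l}\ \text{ otherwise}.$$

Let $P$ be the convex hull of the $q^H$ points $\xi(w)$ with coordinates

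$$\xi_0(w)=y,\qquad\xi_j(w)=\sum_{\tau=0}^{T-1}\eta^\tau f_{j+r\tau}(w)\quad(1\le j\le r).$$

*Affine functions on $P$.* Let $a$ be a word of length $h$, where $0\le h\le H$. Pad it with zeros to length $H$, and let $\alpha_l$ be the value of $y_l$ for the padded word. Put $\kappa_{l,h}=\eta^{\lceil(l-h)/r\rceil}$ and

$$g_a(\xi)=2^h\Big[\sum_{j=1}^r\kappa_{j,h}\,\xi_j+\sum_{l=1}^H\kappa_{l,h}(\alpha_l^2-2\alpha_l\xi_0)\Big].$$

Since $\kappa_{j+r\tau,h}=\eta^\tau\kappa_{j,h}$, we have

$$(7)\qquad g_a(\xi(w))=2^h\sum_{l=1}^H\kappa_{l,h}D_l(w,\alpha_l).$$

Every term is nonnegative by (6), and all terms vanish when $w$ is the padded word. Also $D_l(w,\alpha_l)\le1/16$, since $y,\alpha_l\in[0,1/4]$. The exponents of $\eta$ in (7) are at least $1-T$, and each occurs at most $r$ times, so $\sum_l\kappa_{l,h}\le2r\eta^{1-T}$. Therefore

$$(8)\qquad\min_Pg_a=0,\qquad\max_Pg_a\le G/m.$$

The term $l=h$ of (7) gives

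$$(9)\qquad g_a(\xi(w))\ge\sigma^h/2\quad\text{if $w$ does not begin with $a$.}$$

Now let $h<H$, and let $a'$ be $a$ followed by one digit, with corresponding numbers $\alpha_l'$. For $l\le h$ we have $\alpha'_l=\alpha_l$. For $l>h$ we have $|\alpha_l'-\alpha_l|\le B^{-h}/4$, and so

$$\begin{aligned}D_l(w,\alpha_l)&\le2(y-\alpha_l')^2+2(\alpha_l'-\alpha_l)^2\\&=2D_l(w,\alpha_l')+2(y-y_l)^2+2(\alpha_l'-\alpha_l)^2\\&\le2D_l(w,\alpha_l')+\tfrac14B^{-2h}.\end{aligned}$$

Insert this in (7), and use $\kappa_{l,h}\le\kappa_{l,h+1}$ and $\sum_{l>h}\kappa_{l,h}\le2r\eta$. We obtain, at every $\xi(w)$ and hence on $P$,

$$(10)\qquad g_a\le g_{a'}+\frac{r\eta\,\sigma^h}2=g_{a'}+\frac{\sigma^{h+1}}{8m}.$$

*The product.* Let $\Gamma=P^m$, with points $x=(\xi^1,\dots,\xi^m)$. Given a word $\omega$ of length $k\le K$, deal its digits in rotation to words $a^1,\dots,a^m$. Thus digit number $hm+i$ of $\omega$, where $1\le i\le m$, is digit number $h+1$ of $a^i$.

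Put $b_{hm}=\sigma^{h+1}/4$ for $0\le h\le H$, and define the other $b_k$ by linear interpolation. Let

$$c_\omega(x)=\frac1G\Big[\sum_{i=1}^mg_{a^i}(\xi^i)-b_k\Big].$$

**(B1):** This follows from (8).

**(B2):** Append digit number $k=hm+i$. By (10), the sum decreases by at most $\sigma^{h+1}/(8m)$. On the other hand,

$$b_{k-1}-b_k=\frac{\sigma^{h+1}(1-\sigma)}{4m}\ge\frac{\sigma^{h+1}}{8m}.$$

**(B3):** Let the common length be $k=hm+i$. In factor $i$, the two words give distinct words $a',a''$ of length $h+1$. No $w$ begins with both. By (8) and (9), $g_{a'}+g_{a''}\ge\sigma^{h+1}/2\ge2b_k$ on $P$. The other factors contribute nonnegative terms.

**(B4):** By (8) the minimum is $-b_K/G$. Since $rm\eta=\sigma/4$,

$$\frac{b_K}G=8\Big(\frac\sigma2\Big)^H\eta^T=8\,(B^{-2r}\eta)^T=8Q^{-T}.$$

Q.E.D.

We now reduce minimization to the guessing of a word. Reductions of this type are used for convex functions in [3], following the nested constructions of [12].

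**Lower Bound for Pseudo-Linear Programs:** Let $\Gamma$ be the polytope of Lemma 3, and let $\varepsilon\le Q^{-T}$. Suppose that a randomized method uses at most $N$ evaluations, and solves (1) with probability at least $1/2$ for every infinitely differentiable $\theta$ satisfying (A). Then

$$(11)\qquad N\ge(1-2/q)\,mrT.$$

This holds even if each evaluation returns the derivatives of all orders.

*Proof:* For a word $\omega$ of length $K$, let $\omega|k$ denote its first $k$ digits. Let $\theta_\omega$ be the function assigned by Lemma 2 to $c_k=c_{\omega|k}$ and $t_k=-k\varepsilon/K$. It satisfies (A), by (B1) and (B2).

Fix $x\in\Gamma$, and consider the nonempty words $\omega'$ with $c_{\omega'}(x)<0$. By (B2), this set contains all nonempty initial segments of its members. By (B3), it contains no two words that differ in exactly the last digit. Its members are therefore initial segments of a single word of length $K$. Choose such a word and call it $\beta(x)$. It has two properties.

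(a) If $\beta(x)$ first differs from $\omega$ in position $k$, then the result of evaluating $\theta_\omega$ at $x$ is determined by $\omega|k$. Indeed $c_{\omega|k}(x)\ge0>t_k$, so Lemma 2(iii) applies.

(b) If $x$ solves (1) for $\theta_\omega$, then $\beta(x)=\omega$. Indeed $\min\theta_\omega\le-8\varepsilon$ by (B4) and Lemma 2(iv). Hence $\theta_\omega(x)<t_K$, and Lemma 2(i) gives $c_\omega(x)<t_K<0$.

Fix the random choices of the method, and draw $\omega$ uniformly. List the points evaluated, followed by the point finally named. For $1\le k\le K$, find the first listed point $x$ for which $\beta(x)$ agrees with $\omega$ in the first $k-1$ positions. Call the $k$-th digit of $\beta(x)$ the $k$-th *prediction*. If there is no such point, let the prediction be $0$.

By (a), the results of all evaluations before that point (of all evaluations, if there is no such point) are determined by $\omega|(k-1)$. The $k$-th prediction thus depends only on $\omega|(k-1)$, and it equals $\omega_k$ with probability $1/q$. The expected number of correct predictions is $K/q$.

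Suppose that the method succeeds. By (b), every prediction then comes from a listed point. A wrong $k$-th prediction comes from a point whose word first differs from $\omega$ in position $k$. Such a point is not the final one, and distinct $k$ give distinct points. Hence at least $K-N$ predictions are correct.

If $N<K$, Markov's inequality bounds the probability of success by $K/(q(K-N))$. Averaging over the random choices of the method gives $1/2\le K/(q(K-N))$, which is (11). If $N\ge K$, there is nothing to prove. Q.E.D.

**Corollary:** The first inequality of (2) holds for all sufficiently large $n$.

*Proof:* Choose $q$ and $r$, depending only on $\gamma$, with $(1-2/q)\,r/(r+1)>1-\gamma$. Put

$$m=\Big\lfloor\frac n{r+1}\Big\rfloor,\qquad T=\Big\lfloor(1-\gamma)\frac{\ln(1/\varepsilon)}{\ln n}\Big\rfloor.$$

We may assume $T\ge1$. For large $n$, independently of $\varepsilon$, we have $(1-2/q)mr\ge(1-\gamma)n$ and $Q\le n^{1/(1-\gamma)}$. The latter gives $\varepsilon\le Q^{-T}$. Embed $\Gamma$ in $E^n$ and apply (11). Q.E.D.

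## The Weighted Centroid Algorithm

Write $s_+=\max(s,0)$, and let $p$ be a positive integer. Integrals are taken with respect to volume in the affine hull of $\Gamma$, normalized so that $\Gamma$ has volume $1$. The computations are written for $\dim\Gamma=n$. Each volume estimate only improves if the dimension is smaller.

**Lemma 4.** In the setting of Lemma 1, let $\Phi_i=\int_\Gamma(s_i)_+^p\,dx$. Suppose that $j\le k$, that $R_j>0$, and that $\Phi_{i+1}\le\rho\,\Phi_i$ for $j\le i<k$. Then

$$(12)\qquad\theta(x^k)-\theta^*\le2\Big(\frac{d_j}{R_j}\Big)^{p/(n+p)}\rho^{(k-j)/(n+p)}.$$

*Proof:* Let $v$ maximize $s_k$ on $\Gamma$. For $0\le\tau\le1$, we have $s_k\ge\tau d_k$ on the subset $v+(1-\tau)\delta_k(\Gamma-v)$ of $\Gamma$. Hence

$$\Phi_k\ge d_k^p\delta_k^n\int_0^1p\,\tau^{p-1}(1-\tau)^n\,d\tau=d_k^p\delta_k^n\binom{n+p}p^{-1}\ge2^{-n-p}d_k^p\delta_k^n.$$

Also $\Phi_k\le\rho^{k-j}d_j^p$ and $d_k\ge\delta_kR_k\ge\delta_kR_j$. It follows that

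$$\delta_k^{n+p}\le2^{n+p}(d_j/R_j)^p\rho^{k-j},$$

and (4) gives (12). Q.E.D.

The bound of the previous section is attained asymptotically by the following algorithm.

**(C)**

1. Choose any $x^1\in\Gamma$.
2. Given $x^k$, put $\ell_k(x)=\nabla\theta(x^k)(x^k-x)$. If $\ell_k\le0$ on $\Gamma$, then $x^k$ is optimal and we set $x^{k+1}=x^k$. Otherwise set

$$x^{k+1}=\frac{\int_\Gamma x\,(\ell_k(x))_+^p\,dx}{\int_\Gamma(\ell_k(x))_+^p\,dx}.$$

The limit $p\to0$ is the center of gravity method. The limit $p\to\infty$ solves the linear program of the Frank-Wolfe algorithm. We shall use an intermediate value. The idea of giving the objective cut a large weight appears, for analytic centers, in Renegar [17].

**Rate of the Weighted Centroid Algorithm:** If (A) holds, the points of (C) satisfy, for $k\ge2$,

$$(13)\qquad\theta(x^k)-\theta^*\le2(n+p)^{p/(n+p)}\Big(\frac{n+p}{p^2}\Big)^{(k-2)/(n+p)}.$$

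*Proof:* We may assume that $x^1,\dots,x^k$ are nonoptimal. Since $\ell_i(x^{i+1})>0$, their values decrease strictly and Lemma 1 applies. Let $\mathbf E_i$ denote the mean under the probability density on $\Gamma$ proportional to $(s_i)_+^p$. This density is logarithmically concave, and its centroid is $x^{i+1}$.

We first show that

$$(14)\qquad\mathbf E_is_i\ge\frac{p+1}{n+p+1}\,d_i\ge\frac p{n+p}\,d_i.$$

Use polar coordinates about a maximizer of $s_i$. On each ray, either $s_i$ is constantly $d_i$, or $s_i=d_i(1-\lambda)$ with $\lambda$ proportional to the radius. In the second case, the conditional density of $\lambda$ is proportional to $\lambda^{n-1}(1-\lambda)^p$ on an initial subinterval of $[0,1]$. Its mean is at most the mean on the whole interval, which is $n/(n+p+1)$. This proves (14).

For $i<k$, the affine function $u=s_i-s_{i+1}$ is nonnegative on $\Gamma$. Since $s_{i+1}$ vanishes at the centroid, $\mathbf E_iu=\mathbf E_is_i$. Therefore

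$$\begin{aligned}\frac{\Phi_{i+1}}{\Phi_i}=\mathbf E_i\Big(1-\frac u{s_i}\Big)_+^p&\le\mathbf E_i\,e^{-pu/d_i}\\&\le\frac1{1+p\,\mathbf E_iu/d_i}&&\text{(see the Appendix)}\\&\le\frac{n+p}{p^2}&&\text{(by (14)).}\end{aligned}$$

It remains to bound $d_2/R_2$. Let $v$ maximize $s_2$. Then $s_1(v)>0$, so

$$s_1(v+\lambda(x-v))\ge\lambda s_1(x)\qquad(x\in\Gamma,\ 0\le\lambda\le1).$$

The set $v+\lambda(\Gamma-v)$ thus has probability at least $\lambda^{n+p}$ under the first density. The function $s_2+R_2$ is nonnegative on $\Gamma$ and is at least $(1-\lambda)(d_2+R_2)$ on this set. Hence

$$R_2=\mathbf E_1(s_2+R_2)\ge(d_2+R_2)\int_0^1\lambda^{n+p}\,d\lambda=\frac{d_2+R_2}{n+p+1}.$$

So $R_2>0$ and $d_2/R_2\le n+p$. Lemma 4 with $j=2$ gives (13). Q.E.D.

**Corollary:** The last inequality of (2) holds for all sufficiently large $n$.

*Proof:* Take $p=\lceil n/\ln n\rceil$. As $n\to\infty$,

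$$2(n+p)^{p/(n+p)}\to2e<6,\qquad\frac{n+p}n\to1,\qquad\frac{\ln(p^2/(n+p))}{\ln n}\to1.$$

The point $x^k$ costs $k-1$ evaluations. By (13), for large $n$,

$$N_{\rm det}(n,\varepsilon)\le2+\frac{(n+p)\ln(6/\varepsilon)}{\ln(p^2/(n+p))}\le(1+\gamma)\,n\,\frac{\ln(6/\varepsilon)}{\ln n},$$

uniformly in $0<\varepsilon<1$. Q.E.D.

The middle inequality of (2) is immediate, so (2) is proved.

## The Frank-Wolfe Algorithm

Let $x^k$ be nonoptimal, and let $v^k$ minimize $\nabla\theta(x^k)x$ on $\Gamma$. By (3), $\theta(v^k)<\theta(x^k)$, and hence $\nabla\theta(v^k)(x^k-v^k)>0$. By (3) again, $v^k$ is the only minimizer of $\theta$ on $[x^k,v^k]$. With exact line search, the algorithm of [11] therefore becomes

**(D)**

1. Choose any $x^1\in\Gamma$.
2. If $x^k$ is optimal, set $x^{k+1}=x^k$. Otherwise let $x^{k+1}$ be any minimizer of $\nabla\theta(x^k)x$ on $\Gamma$.

**Rate of the Frank-Wolfe Algorithm:** If (A) holds, the points of (D) satisfy

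$$(15)\qquad\theta(x^k)-\theta^*\le16(n+1)\,2^{-k/(2n)}.$$

*Proof:* Put $M=2n+2$. For $k<M$ the right side exceeds $1$, and (A2) suffices. We may thus assume that $k\ge M$ and that $x^1,\dots,x^k$ are nonoptimal. We use the notation of Lemmas 1 and 4 with $p=n$.

For $i<k$, the point $v=x^{i+1}$ maximizes $s_i$, and $s_{i+1}(v)=0$. Let $y$ be the last point of $\Gamma$ on a ray from $v$. At $x=v+\lambda(y-v)$, where $0\le\lambda\le1$,

$$s_{i+1}(x)=\lambda s_{i+1}(y)\le\lambda s_i(y),\qquad s_i(x)\ge s_i(y).$$

Integrate the $n$-th powers of the positive parts against $\lambda^{n-1}d\lambda$, and then over all rays. This gives $\Phi_{i+1}\le\frac12\Phi_i$.

To bound $d_M/R_M$, consider the matrix $W$ with entries

$$W_{ij}=s_i(x^{j+1})/d_i,\qquad1\le i,j\le M.$$

Its rank is at most $n+1=M/2$, since the $s_i$ are affine. Its diagonal entries are $1$. For $i<j$, we have $0<d_j\le s_i(x^{j+1})\le d_i$. For $i>j$, we have $-R_i\le s_i(x^{j+1})\le0$, so that $|W_{ij}|\le\zeta$, where $\zeta=R_M/d_M$.

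Let $U$ be the upper triangular part of $W$, including the diagonal. In the spectral norm, $\|U\|\le M$ and $\|U-W\|\le M\zeta$. At least $M/2$ singular values of $U$ are therefore at most $M\zeta$, and

$$1=\det U\le(M^2\zeta)^{M/2}.$$

Thus $R_M>0$ and $d_M/R_M\le M^2$. Lemma 4 bounds the error by $2M\,2^{-(k-M)/(2n)}$. Since $2^{M/(2n)}\le4$, this gives (15). Q.E.D.

The factor $n$ in the exponent cannot be removed.

**Slow Example for the Frank-Wolfe Algorithm:** For all $n\ge2$ and $k\ge1$, there are a polytope in $E^n$ with at most $k+1$ vertices, an infinitely differentiable $\theta$ satisfying (A), and a starting point, such that the linear programs in (D) have unique solutions and

$$(16)\qquad\theta(x^k)-\theta^*\ge\frac{2^{-k/(n-1)}}{2+k/(n-1)}.$$

*Proof:* Put $\nu=n-1$ and take $0<\rho<2^{-1/\nu}$. Let $[j]\in\{1,\dots,\nu\}$ be the residue of $j$ modulo $\nu$, and let $e_1,\dots,e_n$ be the unit vectors. Take $t_1>\dots>t_{k+1}=0$, with $t_1$ small as specified below. For $1\le j\le k+1$, define

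$$c_j(x)=x_n+\sum_{l=1}^jx_{[l]},\qquad z^j=\rho^je_{[j]}+\big(t_j-\rho^j\lceil j/\nu\rceil\big)e_n.$$

Let $\Gamma$ be the convex hull of the $z^j$. Then $c_1\le c_2\le\cdots$ on $\Gamma$, and

$$c_i(z^j)=\begin{cases}t_j+\rho^j\lfloor(i-j)/\nu\rfloor,&j\le i,\\[2pt] t_j-\rho^j\lceil(j-i)/\nu\rceil,&j>i.\end{cases}$$

For $j>i+1$,

$$\lceil(j-i)/\nu\rceil=1+\lfloor(j-i-1)/\nu\rfloor\le2^{(j-i-1)/\nu}<\rho^{-(j-i-1)}.$$

Hence, if $t_1$ is small enough, $z^{i+1}$ is the unique minimizer of $c_i$ on $\Gamma$ for each $i\le k$. If also $t_1\le\rho/\nu$, each of $c_1,\dots,c_k$ has variation at most

$$t_1+\rho(k-1)/\nu+\rho^2\le G,\qquad\text{where }G=\rho(1+k/\nu).$$

Apply Lemma 2 to $c_1,\dots,c_k$ and $t_1,\dots,t_k$, and let $\theta$ be the resulting function divided by $G$. Then

$$\theta(z^i)=t_i/G,\quad\nabla\theta(z^i)=\nabla c_i/G\quad(i\le k),\qquad\theta(z^{k+1})=-\rho^{k+1}/G.$$

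By Lemma 2(i) and (iv), $z^{k+1}$ is optimal. Started at $z^1$, the algorithm visits $z^1,\dots,z^{k+1}$ in order, and its error at $z^k$ is at least $\rho^k/(1+k/\nu)$. Taking $\rho$ close to $2^{-1/\nu}$ gives (16). Q.E.D.

By (15) and (16), for large $n$ and $\varepsilon\le n^{-2}$ the worst-case number of linear programs needed by (D) has order $n\ln(1/\varepsilon)$. Each requires one gradient. By (2), this exceeds the optimal number of evaluations by a factor of order $\ln n$.

## Remarks

The ratio form is worth much more than the two generalized convexity properties that it implies. Let $\theta=\varphi/\psi$ with $\varphi,\psi$ affine and $\psi>0$ on $\Gamma$. Then

$$\nabla\theta(x^i)(x-x^i)=\frac{\varphi(x)-\theta(x^i)\psi(x)}{\psi(x^i)}.$$

If $\theta(x^1)\ne\theta(x^2)$, the case $i=1$, $x=x^2$ determines $\psi(x^2)/\psi(x^1)$. The two identities then determine $\varphi$ and $\psi$ up to a common factor. Two evaluations thus suffice in every dimension, in contrast with (2).

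The lower bound does not rely on difficult linear programs. For fixed $\gamma$, the polytope used in (2) is a product of polytopes of bounded dimension, each with at most $q^{rT}=\varepsilon^{-o(1)}$ vertices as $n\to\infty$.

Only evaluations have been counted, and no claim is made about the arithmetic cost of the integrals in (C). The bound (15) concerns exact line search and does not cover the relaxed steps also allowed in [11]. We have not determined the complexity for $\varepsilon$ much larger than $1/n$, nor closed the factor of about two between the exponents of (15) and (16).

## Appendix

The following comparison with the exponential distribution is familiar in reliability theory [1]. We include its proof.

Let $x$ have a logarithmically concave probability density on $\Gamma$. Let $u$ be affine and nonnegative on $\Gamma$, with mean $\bar u>0$. Then, for $\lambda>0$,

$$\mathbf E\,e^{-\lambda u}\le\frac1{1+\lambda\bar u}.$$

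*Proof:* Prékopa's theorem [14] states that integrating a logarithmically concave function over some of its variables leaves a logarithmically concave function. Hence $S(t)=\Pr(u\ge t)$ is logarithmically concave, and $S(0)=1$.

The function $\ln S(t)+t/\bar u$ is concave, vanishes at $0$, and equals $-\infty$ for large $t$. There is thus a $t_0\ge0$ such that $\Delta(t)=S(t)-e^{-t/\bar u}$ is nonnegative for $0\le t<t_0$ and nonpositive for $t>t_0$. Since $\int_0^\infty\Delta(t)\,dt=\bar u-\bar u=0$,

$$\int_0^\infty e^{-\lambda t}\Delta(t)\,dt=\int_0^\infty(e^{-\lambda t}-e^{-\lambda t_0})\Delta(t)\,dt\ge0.$$

Consequently

$$\mathbf E\,e^{-\lambda u}=1-\lambda\int_0^\infty e^{-\lambda t}S(t)\,dt\le1-\frac\lambda{\lambda+1/\bar u}=\frac1{1+\lambda\bar u}.$$

Q.E.D.
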